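\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{A near-linear inverse theorem for quantized tensor trains on generic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the functions that are compressible in the quantized tensor train (QTT) format when the grid is not tuned to the function. Let $f$ be supported in $[0,1)^\nu$ with $\|f\|_{L^2}\le1$, and fix an ordering of $d$ binary digits per variable that is monotone within each variable. Suppose that $S$ parameters give $L^2$-accuracy $\eps$ on all boxes whose side lengths lie in a subset of $[1,2]^\nu$ of measure $p>0$. We prove that $f$ is then within $O(\sqrt{\nu d}\,\eps)$ of a tensor product of spaces of piecewise modulated polynomials, with $O(p^{-2}S\ln(1/\eps))$ univariate basis functions in total. No smoothness is assumed, the constants are absolute, and the dependence on $S$ is optimal up to logarithms. For fixed $\nu$ and functions of any positive smoothness, this characterizes polylogarithmic QTT complexity on generic boxes. For one variable and most grid steps, we also show that a QTT-rank counts the intervals and frequency bands carrying the function, up to a factor $O(\ln(1/\eps))$ and constant factors in the tolerance.
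\end{abstract}

\section{Introduction}

Kinetic equations and other multiscale models produce functions with power laws, singularities and oscillations spread over many orders of magnitude. A uniform grid that resolves such a function is huge, yet tensor formats often store its values with very few parameters. The usual explanation is that the function is close to a short sum of \emph{wave packets}
\begin{equation}\label{eq:packet}
\mathbf 1_I(x)\,A(x)\,e^{\ii\omega x},
\end{equation}
where $I$ is an interval, $A$ is a polynomial and $\omega\in\R$. In this work we ask whether there can be any other explanation.

A tensor with $D$ binary indices is in the tensor train format if its entries are products
\begin{equation}\label{eq:TT}
G_1(i_1)G_2(i_2)\cdots G_D(i_D),\qquad G_k(i_k)\in\CC^{R_{k-1}\times R_k},\quad R_k\ge1,\quad R_0=R_D=1.
\end{equation}
We call the number of parameters $S=\sum_k2R_{k-1}R_k$ the \emph{size} of the train. The smallest possible $R_k$ are the ranks of the unfolding matrices, which separate the first $k$ indices from the others. If each unfolding is within $\delta$ of rank $R_k$ in the Frobenius norm, then the TT-SVD procedure gives a train with these ranks and error at most $\sqrt{D-1}\,\delta$ \cite[Theorems 2.1 and 2.2]{Os11}. In the QTT format \cite{Os09,Kh11} the indices are the binary digits of the coordinates of a grid point. With several variables, the digits are usually listed variable by variable (the sequential ordering) or scale by scale (the interleaved ordering).

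Many sufficient conditions for small QTT-ranks are known. They cover piecewise polynomials \cite{Gr10}, point singularities \cite{KS18,MRS}, Besov classes \cite{AN}, and bandlimited and multiresolution functions \cite{Li}. Our starting point is the paper of Matveev and Smirnov \cite{MS} on power functions and other moment sequences. They observe that every unfolding is a submatrix of a Hankel matrix, and then apply the singular value estimates of Beckermann and Townsend \cite{BT}.

Much less is known about necessary conditions. Ritter et al.\ \cite{Ri} pose the problem of finding criteria for a multivariate function to have small QTT-ranks. Ali and Nouy \cite{AN} show that fast QTT approximation implies no Besov smoothness unless the depth of the train is restricted. Some fractal functions have QTT-rank two \cite{BHM}. However, such examples rely on an exact match between the function and the binary grid, whereas the packets \eqref{eq:packet} have small ranks on every grid. This suggests studying functions that stay compressible when the computational box is stretched.

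We prove that all such functions are built from wave packets, at almost no extra cost per variable. Let $f$ be supported in $[0,1)^\nu$ with $\|f\|_{L^2}\le1$. Fix an ordering of $d$ digits per variable that is monotone within each variable. Suppose that trains of size $S$ give accuracy $\eps$ on the boxes $\prod_\mu[0,L_\mu)$ for a set of $L\in[1,2]^\nu$ of measure $p>0$. Theorem~\ref{th:main} provides spaces $U_1,\dots,U_\nu$ spanned by wave packets such that
\[
\sum_{\mu=1}^\nu\dim U_\mu\le Cp^{-2}S\ln(1/\eps),\qquad
\dist(f,U_1\otimes\dots\otimes U_\nu)\le62\sqrt{\nu d}\,\eps .
\]
The loss in accuracy has the same order as in TT-SVD. In one variable this means that, on generic grids, QTT gains at most logarithmic factors over the best adaptive piecewise polynomials enriched with plane waves, in the spirit of \cite{MB}, provided $d=O(\ln(1/\eps))$. In several variables it also bounds the Tucker ranks by the size of the train, even for the interleaved ordering. Theorem~\ref{th:rank} gives a two-sided estimate for individual ranks in one variable. Theorem~\ref{th:polylog} characterizes polylogarithmic complexity on generic boxes, for fixed $\nu$ and under a weak regularity assumption.

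The proof begins by reversing the Hankel embedding of \cite{MS}. For this we adapt the idea of Cohen et al.\ \cite{Co} that reweighting a few rows of a matrix makes all its leverage scores small. Our weights solve a fixed point equation of a type familiar from random matrix theory \cite{SB}, and the averaging over grid steps resembles Kaufman's proof of the projection theorem \cite{Ka}. We then pass from small Hankel rank to few frequencies. This step plays the role of the Kronecker and Adamyan--Arov--Krein theorems \cite{AAK}, and it uses filters similar to those of sparse Fourier algorithms \cite{HIKP}. None of these results is needed to follow the proofs.

\section{Estimates for QTT-ranks}

Throughout, $C$ and $c$ denote positive absolute constants, and
\[
0<\eps\le1/2,\qquad q=\lceil\log_9(1/\eps)\rceil,\qquad b=4\pi q .
\]
We first consider functions $F\in L^2(\R;\CC^{a\times a'})$ of one variable with matrix values. The matrix indices will later hold the digits of the other variables, and no estimate depends on $a$ or $a'$. We write $|\cdot|$ for the Euclidean or Frobenius norm of a value, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_F$ for the Hilbert--Schmidt norm of an operator. The \emph{spectrum} of a function is the support of its Fourier transform $\int F(x)e^{-\ii\omega x}dx$.

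For $h>0$ let $\rank_hF$ be the dimension of the subspace of $L^2((0,h);\CC^a)$ spanned by the columns of all blocks $F(kh+\cdot)$, $k\in\Z$. If a scalar function is piecewise constant on a binary grid in $[0,L)$, then $\rank_{L2^{-m}}$ is the rank of its $m$-th unfolding. Put
\[
r_\eps(F,h)=\min\{\rank_hG:\ \|F-G\|\le\eps\}.
\]
Given a scale $\ell>0$, we call the intervals $[k\ell,(k+1)\ell)$ \emph{cells} and the intervals $[(j-\frac12)b/\ell,(j+\frac12)b/\ell]$ \emph{bands}, where $k,j\in\Z$. We shall use the following assumption.
\begin{quote}
\textbf{(A)} We have $\|F\|\le1$. There are a set $\GG\subset[1,2]$ of measure $p>0$ and an integrable function $r\ge1$ on $\GG$ such that $r_\eps(F,L\ell)\le r(L)$ for all $L\in\GG$. We denote the mean of $r$ over $\GG$ by $\bar r$ and put $n=\bar r/p$.
\end{quote}
The isometry $F\mapsto\ell^{1/2}F(\ell\,\cdot)$ allows us to take $\ell=1$ in the proofs of the next three propositions.

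\begin{proposition}\label{pr:hankel}
Under assumption \textup{(A)} there are a union $E$ of at most $256n$ cells and an orthogonal projection $P$ in $L^2((-\ell,\ell);\CC^a)$ of rank at most $128n$ such that
\[
\int_{\R\setminus E}\|(I-P)F(x+\cdot)\|_{L^2(-\ell,\ell)}^2\,dx\le32\,\ell\,\eps^2 .
\]
Here $P$ acts on each column.
\end{proposition}

\begin{proof}
Put $\eta=\eps^2/(8n)$. Define $v_x:\CC^{a'}\to L^2((-1,2);\CC^a)$ by $v_xz=F(x+\cdot)z$, so that $\int\|v_x\|_F^2\,dx=3\|F\|^2$.

\emph{Step 1: the weights.} We claim that there is a measurable family of $a'\times a'$ matrices $0<w_x\le I$ with
\begin{equation}\label{eq:fixed}
w_x=(I+v_x^*B^{-1}v_x)^{-1},\qquad B=\eta I+\Sigma,\qquad \Sigma=\int_\R v_tw_tv_t^*\,dt .
\end{equation}
Inversion reverses the order of positive operators, so the right-hand side of the first equation is monotone in $w$. It is also at most $I$. Hence the iterations that start from $w=I$ decrease and converge pointwise. The corresponding operators $\Sigma$ converge in the trace norm by dominated convergence, and the limit solves \eqref{eq:fixed}.

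Let $Z_x=B^{-1/2}v_xw_xv_x^*B^{-1/2}$. Its nonzero eigenvalues are those of $w_x^{1/2}v_x^*B^{-1}v_xw_x^{1/2}=I-w_x$. Therefore
\[
0\le Z_x\le I,\qquad \int Z_x\,dx=\Sigma B^{-1}\le I,\qquad
\Delta:=\int\tr Z_x\,dx=\int\tr(I-w_x)\,dx\le 3/\eta<\infty .
\]

\emph{Step 2: the bound $\Delta\le64n$.} The function $\psi(t)=\int\tr(Z_xZ_{x+t})\,dx$ is nonnegative. By Step 1, $\psi(0)\le\Delta$ and $\int\psi=\tr\big((\Sigma B^{-1})^2\big)\le\Delta$. A change of variables gives
\[
\int_1^2\sum_{k\ne0}\psi(kh)\,dh=\int_\R\psi(t)\sum_{|t|/2\le k\le|t|}\frac1k\;dt\le\Delta .
\]
Indeed, if $t\notin\Z$ and the inner sum starts at $k_0$, then it has at most $k_0$ terms and is at most $1$. Thus
\begin{equation}\label{eq:pairs}
\frac1p\int_\GG\sum_{k\in\Z}\psi(kh)\,dh\le\frac{2\Delta}p .
\end{equation}

Fix $h\in\GG$. Choose $G$ with $\|F-G\|\le\eps$ and $\rank_hG\le r(h)$, and let $v'_x$ be the analogue of $v_x$ for $G$. Fix $s\in[0,h)$. For $x\in s+h\Z$ the grid $h\Z$ cuts the window $(x-1,x+2)$ into at most four parts, always at the same relative positions. Hence the ranges of all these $v'_x$ lie in one space $W_s$ of dimension at most $4r(h)$.

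Let $Q$ be the orthogonal projection onto $B^{-1/2}W_s$, and let $Y_s=\sum_{x\in s+h\Z}Z_x$. We have $\tr(QY_s)\le\sqrt{4r(h)}\,\|Y_s\|_F$. For $x\in s+h\Z$ we also have
\[
\tr\big((I-Q)Z_x\big)=\|(I-Q)B^{-1/2}(v_x-v'_x)w_x^{1/2}\|_F^2\le\eta^{-1}\|v_x-v'_x\|_F^2 .
\]
Consequently
\[
\tr Y_s\le\sqrt{4r(h)}\,\|Y_s\|_F+\eta^{-1}\sum_{x\in s+h\Z}\|v_x-v'_x\|_F^2 .
\]
Integrate over $s\in[0,h)$. Since $\int_0^h\|Y_s\|_F^2\,ds=\sum_k\psi(kh)$ and $h\le2$, the Cauchy--Schwarz inequality gives
\[
\Delta\le\Big(8r(h)\sum_k\psi(kh)\Big)^{1/2}+\frac{3\eps^2}\eta .
\]
Now average over $h\in\GG$, using Cauchy--Schwarz again and \eqref{eq:pairs}. We obtain $\Delta\le4\sqrt{n\Delta}+24n\le\Delta/2+32n$. Hence $\Delta\le64n$ and $\eta\Delta\le8\eps^2$.

\emph{Step 3: averaging the weights.} The set where $w_x$ is far from $I$ has small measure, but it could meet many cells. To gather it into few cells, put $\tilde w_x=\int_0^1w_{x-u}\,du$. Let $\tilde v_x$ be the analogue of $v_x$ for the shorter window $(-1,1)$, and set
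\[
\tilde\Sigma=\int\tilde v_t\tilde w_t\tilde v_t^*\,dt,\qquad\tilde B=\eta I+\tilde\Sigma .
\]
We use the least squares identity
\begin{equation}\label{eq:ridge}
\langle(I+v^*B^{-1}v)^{-1}z,z\rangle=\min_\varphi\big(|z-v^*\varphi|^2+\langle B\varphi,\varphi\rangle\big),
\end{equation}
which holds for every positive invertible $B$, the minimizer being $(B+vv^*)^{-1}vz$.

If $\varphi$ is supported in $(-1,1)$ and $0\le u\le1$, then $\varphi(\cdot-u)$ is supported in $(-1,2)$ and $v_t^*\varphi(\cdot-u)=\tilde v_{t+u}^*\varphi$. Using this test function in \eqref{eq:ridge} at the point $x-u$, we get from \eqref{eq:fixed}
\[
\langle w_{x-u}z,z\rangle\le|z-\tilde v_x^*\varphi|^2+\eta\|\varphi\|^2+\int\langle w_{t-u}\tilde v_t^*\varphi,\tilde v_t^*\varphi\rangle\,dt .
\]
Average over $u$ and then minimize over $\varphi$. By \eqref{eq:ridge}, the result is $\tilde w_x\le(I+\tilde v_x^*\tilde B^{-1}\tilde v_x)^{-1}$. It follows that $\tr(\tilde w_x\tilde v_x^*\tilde B^{-1}\tilde v_x)\le\tr(I-\tilde w_x)$. Integration over $x$ shows that the eigenvalues $\lambda_i$ of $\tilde\Sigma$ satisfy
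\[
\sum_i\frac{\lambda_i}{\eta+\lambda_i}\le\Delta .
\]
Let $P$ be the spectral projection for the eigenvalues $\lambda_i>\eta$. Then $\rank P\le2\Delta\le128n$ and $\tr\big((I-P)\tilde\Sigma\big)\le2\eta\Delta\le16\eps^2$.

Let $E$ be the union of the cells $[k,k+1)$ with $\int_{k-1}^{k+1}\tr(I-w_t)\,dt>1/2$. There are at most $4\Delta\le256n$ of them. Outside $E$ we have $\tr(I-\tilde w_x)\le1/2$, so $\tilde w_x\ge I/2$. Therefore
\[
\int_{\R\setminus E}\|(I-P)\tilde v_x\|_F^2\,dx\le2\tr\big((I-P)\tilde\Sigma\big)\le32\eps^2.\qedhere
\]
\end{proof}

We say that $F$ is \emph{carried by $K$ cells and bands with error $\delta$} if there are a union $T$ of at most $K$ cells and a function $H$ with spectrum in at most $K$ bands such that
\[
\|H\|\le1,\qquad\|F-H\|_{L^2(\R\setminus T)}\le\delta .
\]

\begin{proposition}\label{pr:bands}
Under assumption \textup{(A)} the function $F$ is carried by $4000n$ cells and bands with error $60\eps$.
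\end{proposition}

\begin{proof}
Take $E$ and $P$ from Proposition~\ref{pr:hankel}. Define
\[
\sigma(y)=\Big(\frac{\sin2\pi y}{2\pi y}\Big)^{2q},\qquad
\phi(y)=\sigma(y)\frac{\sin(by/2)}{\pi y},\qquad \phi_j(y)=e^{\ii jby}\phi(y),\qquad F_j=F*\phi_j .
\]
The function $\hat\sigma/(2\pi)$ is a probability density supported in $[-b,b]$, and $\hat\phi_j$ is its convolution with the indicator of the $j$-th band. Hence $\hat\phi_j\ge0$, $\sum_j\hat\phi_j=1$, and $\hat\phi_j$ is supported in three consecutive bands. In particular, $F=\sum_jF_j$, and $\sum_j\|G*\phi_j\|^2\le\|G\|^2$ for every $G$.

\emph{Step 1: a cutoff.} We have $\sigma(y)\ge(1-\frac1{6q})^{2q}\ge\frac23$ for $|y|\le1/(2\pi\sqrt q)$, and $\int_{|y|>1}\sigma\le2(2\pi)^{-2q}/(2q-1)$. So the probability density $\sigma/\!\int\!\sigma$ has mass at most $3\pi(2\pi)^{-2q}\le3\cdot9^{-q}$ outside $[-1,1]$. Let $\chi$ be its convolution with the indicator of $\{x:\dist(x,E)>1\}$. Then
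\[
0\le\chi\le1,\qquad\chi\le3\eps\ \text{ on }E,\qquad\chi(x)\ge2/3\ \text{ if }\dist(x,E)>2 .
\]
Multiplication by $\chi$ enlarges a spectrum by at most $b$ on each side.

\emph{Step 2: the filtered functions are close to one small space.} For $|u|\le1/2$ write
\[
F_j(x+u)=\int F(x+y)\phi_j(u-y)\,dy=M_j(x,u)+M'_j(x,u)+M''_j(x,u).
\]
Here $M_j$ and $M'_j$ are the contributions of $PF(x+\cdot)$ and $(I-P)F(x+\cdot)$ on $|y|<1$, and $M''_j$ is the contribution of $|y|\ge1$. Proposition~\ref{pr:hankel} gives
\[
\int_{-1/2}^{1/2}\sum_j\int_{\R\setminus E}|M'_j(x,u)|^2\,dx\,du\le32\eps^2 .
\]
Fix $u$ for which the sum under the outer integral is at most $32\eps^2$.

To estimate $M''_j$, split $\{|y|\ge1\}$ into unit intervals. On each of them the functions $e^{\ii jby}$ are orthonormal, because $b\in2\pi\Z$. The inequalities of Bessel and Minkowski give
\[
\Big(\sum_j\|M''_j(\cdot,u)\|^2\Big)^{1/2}\le2\sum_{k\ge0}\ \sup_{|t|\ge k+1/2}|\phi(t)|
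\le\frac4\pi\,\pi^{-2q}\sum_{k\ge0}(2k+1)^{-3}\le2\eps .
\]
Put $X_j=\chi F_j(\cdot+u)$ and $X'_j=\mathbf 1_{\R\setminus E}\,\chi M_j(\cdot,u)$. Adding the errors that come from $E$, $M'_j$ and $M''_j$, we find
\begin{equation}\label{eq:X}
\Big(\sum_j\|X_j-X'_j\|^2\Big)^{1/2}\le3\eps+6\eps+2\eps=11\eps .
\end{equation}
If $(e_i)$ is an orthonormal basis of the range of $P$, then
\[
M_j(x,u)=\sum_i(e_i*\phi_j)(u)\,\alpha_i(x),\qquad\alpha_i(x)=\int_{-1}^1e_i(y)^*F(x+y)\,dy .
\]
Thus all rows of all $X'_j$, viewed as elements of $L^2(\R;\CC^{1\times a'})$, lie in the space $W$ spanned by the functions $\mathbf 1_{\R\setminus E}\,\chi\alpha_i$. Its dimension is at most $128n$.

\emph{Step 3: selecting the bands.} Let $P_W$ be the orthogonal projection onto $W$. Let $Q_j$ be the orthogonal projection onto the functions with spectrum in $[(j-\frac52)b,(j+\frac52)b]$. Since $\sum_jQ_j=5I$, the set
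\[
J=\{j:\tr(P_WQ_j)>1/2\}
\]
has at most $1280n$ elements. Every row $\zeta$ of $X_j$ satisfies $Q_j\zeta=\zeta$. For $j\notin J$ this implies $\|P_W\zeta\|^2\le\|\zeta\|^2/2$, and hence $\|\zeta\|^2\le2\dist(\zeta,W)^2$. The spectra of the $X_j$ overlap at most five times, so \eqref{eq:X} yields
\[
\Big\|\sum_{j\notin J}X_j\Big\|^2\le5\sum_{j\notin J}\|X_j\|^2\le10(11\eps)^2\le(35\eps)^2 .
\]
Let $H=\sum_{j\in J}F_j$. Then $\|H\|\le1$, the spectrum of $H$ lies in at most $3840n$ bands, and $\sum_{j\notin J}X_j=\chi\,(F-H)(\cdot+u)$. Let $T$ consist of the cells of $E$ and three neighbours on either side of each, at most $1792n$ cells in all. If $x+u\notin T$, then $\chi(x)\ge2/3$. Hence $\|F-H\|_{L^2(\R\setminus T)}\le\frac32\cdot35\eps\le60\eps$.
\end{proof}

\begin{proposition}\label{pr:taylor}
Let $\|H\|\le1$, let the spectrum of $H$ lie in the bands with indices in a finite set $J$, and let $h\in[\ell,2\ell]$. Then there is $H'$ with $\|H-H'\|\le\eps$ which on each interval $[kh,(k+1)h)$ has the form $\sum_{j\in J}A_{k,j}(x)e^{\ii jbx/\ell}$, where the $A_{k,j}$ are matrix polynomials of degree less than $70q$.
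\end{proposition}

\begin{proof}
Write $H=\sum_{j\in J}e^{\ii jbx}H_j$, where $H_j$ has spectrum in $[-\beta,\beta]$, $\beta=2\pi q$, and $\sum_j\|H_j\|^2\le1$. The functions $H_j$ are entire and $\|H_j^{(s)}\|\le\beta^s\|H_j\|$. The elementary inequality $\sum_k|G(kh)|^2\le h^{-1}\|G\|^2+2\|G\|\,\|\frac d{dx}G\|$ gives
\[
\sum_{j,k}|H_j^{(s)}(kh)|^2\le(1+2\beta)\beta^{2s}.
\]
On $[kh,(k+1)h)$ expand each $H_j$ in its Taylor series at $kh$. The exponentials are orthonormal on unit intervals and $h\le2$. So the terms of order $s$ contribute to $H$ a function of norm at most $\sqrt{2(1+2\beta)}\,(2\beta)^s/s!$. For $s\ge70q$ we have $(2\beta)^s/s!\le(2e\beta/s)^s\le2^{-s}$. Dropping these terms costs at most $\sqrt{2+8\pi q}\;2^{1-70q}\le9^{-q}\le\eps$.
\end{proof}

These propositions already determine the generic ranks in one variable. Let $K_\delta(f,\ell)$ be the least integer $K$ such that $f$ is carried by $K$ cells and bands at scale $\ell$ with error $\delta$.

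\begin{theorem}\label{th:rank}
Let $f\in L^2(\R)$ be scalar with $\|f\|\le1$, and let $\ell>0$ and $0<p\le1$. Then
\begin{align*}
r_{2\eps}(f,L\ell)&\le72q\,K_\eps(f,\ell)&&\text{for all }L\in[1,2],\\
r_\eps(f,L\ell)&\ge\frac p{4000}\,K_{60\eps}(f,\ell)&&\text{for all $L\in[1,2]$ outside a set of measure less than }p .
\end{align*}
\end{theorem}

\begin{proof}
Take $T$ and $H$ for $K=K_\eps(f,\ell)$, and take $H'$ from Proposition~\ref{pr:taylor} with $h=L\ell$. The function equal to $f$ on $T$ and to $H'$ elsewhere is within $2\eps$ of $f$. At most $2K$ of its blocks of length $h$ meet $T$. The other blocks lie in the span of at most $70qK$ functions $y^se^{\ii jby/\ell}$. This proves the first bound.

The distance from $f$ to $\{g:\rank_hg\le r\}$ is attained, by the singular value decomposition. It is continuous in $h$, because dilations are strongly continuous in $L^2$. So $r_\eps(f,h)$ is measurable in $h$. If $\|f\|\le\eps$, the second bound is trivial. Otherwise $r_\eps\ge1$, and failure on a set of measure at least $p$ would give (A) with $4000n<K_{60\eps}(f,\ell)$. This contradicts Proposition~\ref{pr:bands}.
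\end{proof}

We turn to functions $f\in L^2([0,1)^\nu)$, extended by zero. For $L\in[1,2]^\nu$ and a depth $d$, divide each side of the box $\prod_\mu[0,L_\mu)$ into $2^d$ equal parts. Let $V_L$ be the space of functions that are constant on each small box and vanish outside the large one, and let $\Pi_L$ be the orthogonal projection onto $V_L$. Once an ordering of the $\nu d$ digits is chosen, the values of a function in $V_L$ form a tensor. We identify a train \eqref{eq:TT} with the corresponding function.

An ordering is \emph{monotone} if the digits of each variable appear in decreasing or in increasing order of significance. Digits of different variables may be mixed in any way, so the sequential and interleaved orderings are both monotone.

For an interval $I\subset[0,1)$, a real $\omega$ and $k\ge1$, let $\mathcal W(I,\omega,k)$ be the space of packets \eqref{eq:packet} with $\deg A<k$. A \emph{packet space of size $N$} is a sum of spaces $\mathcal W(I_i,\omega_i,k_i)$ with $\sum_ik_i\le N$. Its dimension is at most $N$.

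\begin{theorem}\label{th:main}
Let $f\in L^2([0,1)^\nu)$ with $\|f\|\le1$. Fix a depth $d$ and a monotone ordering. Suppose that for every $L$ in a set $\GG\subset[1,2]^\nu$ of measure $p>0$ there is a train $g_L\in V_L$ of size at most $S$ with $\|f-g_L\|\le\eps$. Then there are packet spaces $U_1,\dots,U_\nu$ of sizes $N_1,\dots,N_\nu$ such that
\[
\sum_{\mu=1}^\nu N_\mu\le Cp^{-2}S\ln(1/\eps),\qquad
\dist(f,U_1\otimes\dots\otimes U_\nu)\le62\sqrt{\nu d}\,\eps .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the cuts.} For $1\le\mu\le\nu$ and $1\le m<d$, consider the $m$-th and $(m+1)$-th most significant digits of $x_\mu$. Cut the train immediately after whichever of them comes first. By monotonicity, this cut separates the $m$ leading digits of $x_\mu$ from its other digits. Different pairs $(\mu,m)$ give different cuts.

For $L\in\GG$ let $r_{\mu,m}(L)$ be the least integer $r\ge1$ such that some function in $V_L$ within $\eps$ of $f$ has rank at most $r$ at this cut. It is measurable in $L$, as in the proof of Theorem~\ref{th:rank}. The $k$-th unfolding of \eqref{eq:TT} has rank at most $\min(2R_{k-1},R_k)\le(2R_{k-1}R_k)^{1/2}$. Hence $\sum_{\mu,m}r_{\mu,m}(L)^2\le S$. Let $S_\mu$ be the mean of $\sum_mr_{\mu,m}^2$ over $\GG$, so that $\sum_\mu S_\mu\le S$.

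\emph{Step 2: reduction to one variable.} Fix $\mu$ and consider the lines parallel to the $\mu$-th axis. Those that meet $\GG$ in linear measure at least $p/2$ contain at least half of the measure of $\GG$. So one of them meets $\GG$ in a set $\GG'$ over which the mean of $\sum_mr_{\mu,m}^2$ is at most $2S_\mu$. Let $\bar r_m$ be the mean of $r_{\mu,m}$ over $\GG'$. Then $\sum_m\bar r_m^2\le2S_\mu$.

Along this line the grids of the other variables do not change. Let $F$ be the orthogonal projection of $f$ onto the grid functions in those variables, with $x_\mu$ left continuous. Then $\|F\|\le1$, $\|f-F\|\le\eps$, and $\|F-g\|\le\|f-g\|$ for all $g\in V_L$, $L\in\GG'$. We regard $F$, isometrically, as a function of $x_\mu$ whose values are arrays indexed by the other digits.

Fix $m$ and reshape these arrays into matrices. The digits on the same side of the cut $(\mu,m)$ as the leading digits of $x_\mu$ index the columns, and the rest index the rows. For $g\in V_L$ the rank at the cut is then $\rank_{L_\mu2^{-m}}g$. Thus (A) holds at scale $2^{-m}$ with $n\le2\bar r_m/p$.

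Put $n_m=8000\,\bar r_m/p$. Propositions~\ref{pr:bands} and~\ref{pr:taylor} give a union $T_m$ of at most $n_m$ dyadic cells of length $2^{-m}$, a set $\Omega_m$ of at most $n_m$ real frequencies, and a function $H'_m$ with
\[
\|F-H'_m\|_{L^2(\R\setminus T_m)}\le61\eps .
\]
On each dyadic cell of length $2^{-m}$, every entry of $H'_m$ has the form $\sum_{\omega\in\Omega_m}A_\omega(x_\mu)e^{\ii\omega x_\mu}$ with $\deg A_\omega<70q$. These conclusions no longer refer to the reshaping, so they can be combined for different $m$.

\emph{Step 3: an adaptive partition.} Call $[0,1)$ the active cell of level $0$, and put $n_0=1$. For $m=1,\dots,d-1$, bisect every active cell of level $m-1$. The halves contained in $T_m$ are the active cells of level $m$, and the other halves are the final cells of level $m$. There are at most $n_m$ active cells and at most $2n_{m-1}$ final cells of level $m$. The final cells of all levels and the active cells of level $d-1$ partition $[0,1)$.

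On the final cells of level $m$ approximate $F$ by $H'_m$. On the active cells of level $d-1$ approximate it by $g_L$, for one fixed $L\in\GG'$. As a function of $x_\mu$, this train has at most three constant pieces on each such cell. All entries of the resulting approximation belong to one packet space $U_\mu$ of size
\[
N_\mu\le70q\sum_{m=1}^{d-1}2n_{m-1}n_m+3n_{d-1}\le143q\sum_{m=0}^{d-1}n_m^2\le Cq\,(1+p^{-2}S_\mu).
\]
The squared error is at most $(d-1)(61\eps)^2+\eps^2$. If $P_\mu$ denotes the orthogonal projection onto $U_\mu$ acting in the variable $x_\mu$, we conclude that
\[
\|f-P_\mu f\|\le\eps+61\sqrt d\,\eps\le62\sqrt d\,\eps .
\]
The $P_\mu$ are commuting orthogonal projections, so $\|f-P_1\cdots P_\nu f\|^2\le\sum_\mu\|f-P_\mu f\|^2$. This gives the error bound. The bound on $\sum_\mu N_\mu$ follows from $\sum_\mu S_\mu\le S$, $\nu\le S$ and $q\le C\ln(1/\eps)$.
\end{proof}

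The opposite direction is a version of the standard rank bounds for polynomials and exponentials \cite{Kh11,Gr10}.

\begin{proposition}\label{pr:direct}
Let $U_\mu$ be packet spaces of sizes $N_\mu$, and let $u\in U_1\otimes\dots\otimes U_\nu$. For every box $L$, every depth $d$ and every division of the digits into two groups, the corresponding unfolding of $\Pi_Lu$ has rank at most $\prod_\mu\big((2d+2)N_\mu\big)$.
\end{proposition}

\begin{proof}
Consider one variable and one space $\mathcal W(I,\omega,k)$. The interval $I$ consists of at most two parts of grid intervals and at most $2d$ dyadic blocks, each specified by its leading digits. On such a block, the average of a packet over the grid interval with left endpoint $x$ is $\tilde A(x)e^{\ii\omega x}$ with $\deg\tilde A<k$. Write $x=x'+x''$ according to the two groups of digits. The indicator of the block is a product of a function of $x'$ and a function of $x''$. The remaining dependence on $x'$ lies in the span of the $k$ functions $(x')^se^{\ii\omega x'}$. Hence, for all projected elements of $U_\mu$ at once, the dependence on the first group lies in a space of dimension at most $\sum_i(2dk_i+2)\le(2d+2)N_\mu$. It remains to take the tensor product of these spaces.
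\end{proof}

Suppose that an ordering has been chosen for each depth. Let $S_\eps(f,L)$ be the least size of a train of any depth on the box $L$ that approximates $f$ within $\eps$. We call a quantity \emph{polylogarithmic} if it is $O(\ln^\kappa(1/\eps))$ as $\eps\to0$, for some $\kappa$.

\begin{theorem}\label{th:polylog}
Fix $\nu$. Let $f\in L^2([0,1)^\nu)$ satisfy $\|f(\cdot+t)-f\|\le M|t|^\gamma$ for some $M,\gamma>0$ and all $t\in\R^\nu$. The following statements are equivalent.
\begin{enumerate}
\item For some choice of monotone orderings, $S_\eps(f,L)$ is polylogarithmic for every $L$ in a subset of $[1,2]^\nu$ of positive measure.
\item For every $\eps$, the function $f$ is within $\eps$ of a tensor product of packet spaces of polylogarithmic size.
\item $S_\eps(f,L)$ is polylogarithmic, uniformly over all $L\in[1,2]^\nu$ and all orderings, monotone or not.
\end{enumerate}
\end{theorem}

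\begin{proof}
We may assume $\|f\|\le1$. For a given accuracy, depth and size, the set of boxes that admit such a train is closed. If statement 1 holds, countable additivity therefore gives a set of measure $p>0$ on which one polylogarithmic bound $S=S(\eps)$ is valid. The depths satisfy $\nu d\le S$, so a single depth serves a subset of measure at least $p/S$. Theorem~\ref{th:main} gives packet spaces of total size $Cp^{-2}S^3\ln(1/\eps)$ with error at most $62\sqrt S\,\eps$. This error is less than $\sqrt\eps$ for small $\eps$, and statement 2 follows.

Assume statement 2, and let $u$ be the approximation. We have $\|f-\Pi_Lf\|\le2^{\nu/2}M(2^{1-d}\sqrt\nu)^\gamma\le\eps$ for a suitable $d=O(\ln(1/\eps))$. Then $\|f-\Pi_Lu\|\le2\eps$, and Proposition~\ref{pr:direct} gives statement 3. Clearly statement 3 implies statement 1.
\end{proof}

\begin{remark}
For the sequential ordering, the losses in both directions are polynomial in $\nu$ as well. In Theorem~\ref{th:main} take $u=P_1\cdots P_\nu g_L$, which is within $63\sqrt{\nu d}\,\eps$ of $f$. Its ranks between $(x_1,\dots,x_\mu)$ and the other variables do not exceed the maximal rank $R$ of $g_L$. By the proof of Proposition~\ref{pr:direct}, the sequential QTT-ranks of $\Pi_{L'}u$ are then at most $(2d+2)R\max_\mu N_\mu$ on every box $L'$.
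\end{remark}

\begin{remark}
The usual graded mesh for a power function has one active cell per level and uses only the frequency $0$. In the proof of Theorem~\ref{th:main} a general function needs $O(\bar r_m/p)$ active cells and $O(\bar r_m/p)$ frequencies at level $m$. For fixed $p$, the product of these numbers is controlled by the mean size of a core of the train. This is why the final estimate is linear in $S$.
\end{remark}

\section{Verification on examples}

We check the estimates on two functions whose complexity can be found analytically. The first shows that the dependence on $S$ in Theorem~\ref{th:main} is optimal up to logarithms. It also shows that the theorem fails if all sides of the box are only stretched by a common factor.

\begin{proposition}\label{pr:triangle}
Let $f$ be the indicator of the triangle $\{0\le y<x<1\}$, and use the interleaved ordering.
\begin{enumerate}
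\item If $L_1=L_2$, then $S_\eps(f,L)\le C\ln(1/\eps)$.
\item On every box, accuracy $\eps$ is reached with size $C\eps^{-2}\ln^2(1/\eps)$, at a depth $d=O(\ln(1/\eps))$ independent of the box.
\item If $\dist(f,U_1\otimes U_2)\le\delta$ for some spaces $U_1,U_2$, then $\dim U_1+1\ge c\delta^{-2}$.
\item For almost every $L\in[1,2]^2$ we have $S_\eps(f,L)=\eps^{-2+o(1)}$ as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\|f-\Pi_Lf\|^2\le C2^{-d}$, we can fix $d=O(\ln(1/\eps))$ with $\|f-\Pi_Lf\|\le\eps/2$ for all $L$. The cut after $m$ digits of both variables corresponds to blocks with sides $L_12^{-m}$ and $L_22^{-m}$. Moving the cut by one digit at most doubles the rank. If $L_1=L_2$, there are at most four different nonzero blocks, which proves statement 1.

For general $L$, only $O(2^m)$ blocks meet the hypotenuse, and the other blocks are of $O(1)$ kinds. All but $O(1)$ of the former are indicators of $\{y<x+t\}$ in local coordinates, with $|t|\le2^{1-m}$. Rounding each $t$ to a multiple of $\delta^2$ changes $f$ by $O(\delta)$ in norm. It leaves
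\[
O\big(\min(2^m,\,1+2^{-m}\delta^{-2})\big)=O(1/\delta)
\]
different blocks. Applying TT-SVD to $\Pi_Lf$ with $\delta=c\eps/\sqrt d$ proves statement 2.

The function $f$ is the kernel of the Volterra operator, whose singular values are $2/(\pi(2k-1))$, $k\ge1$. Its squared distance to the kernels of rank $N$ is thus at least $c/(N+1)$. This is statement 3.

Finally, fix $0<\theta<1$, and let $p$ be the measure of the set of $L$ with $S_\eps(f,L)\le\eps^{-2+\theta}$. A train deeper than $d$ can be averaged over its last digits, and a shallower one can be padded with constant cores. So on this set there are trains of depth $d$, size at most $\eps^{-2+\theta}+4d$ and error at most $2\eps$. For small $\eps$, Theorem~\ref{th:main} and statement 3 give $p\le C\eps^{\theta/2}\ln(1/\eps)$. These bounds are summable over $\eps=2^{-k}$. The Borel--Cantelli lemma and the monotonicity of $S_\eps$ give the lower bound in statement 4 as $\theta\to0$. The upper bound is statement 2.
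\end{proof}

By statement 2, the triangle satisfies the hypothesis of Theorem~\ref{th:main} with $p=1$ and $S=C\eps^{-2}\ln^2(1/\eps)$. By statement 3, for small $\eps$ any spaces that reach the accuracy in that theorem have total dimension at least $cS/\ln^3(1/\eps)$.

The second example shows how much the compression of a fractal function depends on the grid. Let $\tau(x)=\sum_{j\ge0}2^{-j}\dist(2^jx,\Z)$ be the Takagi function.

\begin{proposition}
Let $f=\tau\mathbf 1_{[0,1)}$. Then $\rank_{2^{-m}}f\le3$ for all $m\ge0$. For almost every $L\in[1,2]$, however,
\[
\sup_{m\ge0}r_\eps(f,L2^{-m})=\eps^{-2/5+o(1)}\qquad(\eps\to0).
\]
\end{proposition}

\begin{proof}
Let $\ell=2^{-m}$. On each cell in $[0,1)$ the function $f$ is an affine function plus $\ell\tau(x/\ell)$. This proves the first claim.

On $[1/4,3/4]$ we have $\tau(x)=\frac12+\frac14\tau(4x)$. Let $x$ run over the second quarter of a cell and let $y\in(0,\ell/4)$. There the kernel $f(x+y)$ differs from $\frac\ell4\tau(4(x+y)/\ell)$ by a kernel of rank at most two. Both variables cover a full period, so the latter kernel has singular values $(\ell/4)^2|\hat\tau_k|$, $k\in\Z$. The Fourier coefficients with odd $k$ satisfy $|\hat\tau_k|=(\pi k)^{-2}$.

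Consequently, under (A), every cell of $[0,1)\setminus E$ contributes at least $c\ell^4n^{-3}$ to the integral in Proposition~\ref{pr:hankel}. Either $E$ contains half of the cells of $[0,1)$, or $c\ell^3n^{-3}\le\ell\eps^2$. Hence
\[
n\ge c\min\big(\ell^{-1},(\ell/\eps)^{2/3}\big).
\]
Take $\ell$ within a factor of two of $\eps^{2/5}$. For small $\eps$ it follows that the set of $L$ with $r_\eps(f,L\ell)\le\eps^{-2/5+\theta}$ has measure at most $C\eps^\theta$. The Borel--Cantelli lemma gives the lower bound as before.

For the upper bound keep the same $\ell=2^{-m}$. The terms of $\tau$ with $j<m$ add up to a piecewise linear function with $1/\ell$ pieces. Discard the terms with $2^{-j}<\eps/2$. Replace each remaining term by its first $k$ nonzero Fourier modes, with error $O(2^{-j}k^{-3/2})$. For $k=\lceil C/\ell\rceil$ the total error is at most $\eps$. The approximation lies in a packet space of size $N=O(\eps^{-2/5}\ln(1/\eps))$. An element of $\mathcal W(I,\omega,k')$ has $\rank_h$ at most $k'+2$ for every $h$, so $r_\eps(f,h)\le3N$.
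\end{proof}

\section{Conclusion}

We have shown that, for a fixed monotone ordering of the digits, QTT compressibility in $L^2$ on a set of boxes of positive measure forces a wave packet structure in every variable. The total number of univariate basis functions is linear in the size of the train up to one logarithm, and the linear dependence cannot be improved. For a fixed number of variables and functions of positive smoothness, this gives a necessary and sufficient condition for polylogarithmic complexity on generic boxes.

The results do not cover a single prescribed grid or the family of boxes with equal sides, and the examples show that additional compressible functions exist in both cases. We do not know whether the factor $\ln(1/\eps)$ in Theorem~\ref{th:main} is necessary, or whether its near-linear bound holds for orderings that are not monotone.

\end{document}
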